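\documentclass{amsart}
\usepackage{amssymb,mathrsfs,bm,esint}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tria}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cLis}{\mathcal{L}\mathrm{is}_c}
\newcommand{\V}{\mathscr{V}}
\newcommand{\ZZ}{\mathscr{Z}}
\newcommand{\Ss}{\mathscr{S}}
\newcommand{\RT}{\mathscr{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\curl}{curl}

\title{Uniform operator preconditioners on anisotropic triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

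\begin{abstract}
Operator (Calder\'on) preconditioners are constructed on polyhedral surfaces, with condition numbers that are bounded independently of the sizes and the aspect ratios of the triangles. The triangulations may be unstructured. They must satisfy the maximum angle condition, have bounded valences and comparable areas of adjacent triangles, and their chains of short edges must not branch. The usual edge-graded meshes qualify. We treat operators of order $2s\in[0,2]$ with continuous elements of fixed degree, operators of order $-2s$ with piecewise constants and, on simply connected surfaces, stable lowest order discretizations of the electric field integral equation. Only an opposite order operator on the given mesh and sparse matrices are applied. The proofs rest on local Fortin operators that are bounded in both $L_2$ and $H^1$. Given the first three mesh conditions, the fourth is necessary and sufficient for the existence of a patch-local projector onto the continuous piecewise linears with this property.
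\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is `operator preconditioning' (\cite{SW98,CN02,Hip06}) on triangulations that are \emph{not shape regular}. Its starting point is the work of Stevenson and van Veneti\"e \cite{SvV20a,SvV20b}.

Let $\Gamma$ be the boundary of a polyhedron, $\V_\tria$ a boundary element space on a triangulation $\tria$ of $\Gamma$, and $A_\tria\colon\V_\tria\to\V_\tria'$ a discretized operator. A preconditioner $G_\tria\colon\V_\tria'\to\V_\tria$ is \emph{uniform} when $G_\tria A_\tria$ and its inverse are bounded independently of $\tria$. Operator preconditioning builds $G_\tria$ from an operator $B$ of the opposite order, and needs no hierarchy of meshes.

In the classical constructions \cite{Ste02,BC07}, $B$ is discretized on a dual mesh, and a non-diagonal Gram matrix has to be inverted. Both steps were eliminated in \cite{SvV20a,SvV20b,SvV22}. For an operator of order $2s\in[0,2]$ and continuous piecewise linears, one of the preconditioners of \cite{SvV20b} is
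\begin{equation}\label{svv}
\bm D^{-1}\big(\bm p_0^\top\bm B\,\bm p_0+\beta\bm D^{1+s}\big)\bm D^{-1}.
\end{equation}
Here $\bm B$ is the Galerkin matrix of $B$ on the piecewise constants, $\bm p_0$ is the triangle--vertex incidence matrix, and $\bm D=\diag\{|\omega_\nu|\}$ contains the areas of the vertex patches. It is uniform on every uniformly shape regular family of triangulations.

Shape regularity is a serious restriction. Solutions on polyhedra and screens are singular along edges, and optimal convergence rates are obtained with meshes whose triangles become arbitrarily thin there (\cite{vPS90}). Such meshes make the conditioning worse, and diagonal scaling repairs only part of this (\cite{GM06}). To our knowledge, the published proofs of uniformity of operator preconditioners on surfaces all assume shape regularity, including the one for graded meshes in \cite{GSU21}. This is not merely a matter of technique: in Proposition~\ref{prop:fail} the condition number for \eqref{svv} grows at least like the aspect ratio to the power $2s$.

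The difficulty lies in the Fortin operator, which in \cite{SvV20a,SvV20b} is bounded in both $L_2$ and $H^1$. On a thin triangle, the first bound forces one to average over the whole length of the triangle. The second forces the two endpoints of a short edge to use almost the same average. Apel \cite{Ape99} recognized that quasi-interpolators have to respect the direction of the anisotropy, and he modified the Scott--Zhang operator accordingly on meshes of tensor product type. Mirebeau \cite{Mir10} related angle conditions to a Lipschitz condition on a metric that describes the mesh. We will use neither a product structure nor a metric.

\subsection{Contributions}
We consider triangulations that satisfy the conditions (M1)--(M4) of Sect.~\ref{sec:assump}: bounded maximum angles, bounded valences, comparable areas of adjacent triangles, and at most two short edges of very thin triangles at any vertex. These conditions hold for shape regular families, and for algebraically and geometrically edge-graded meshes. Under them we prove the following, with constants that do not depend on sizes or aspect ratios.
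\begin{itemize}
\item There are explicit local Fortin operators, for continuous piecewise linears and for piecewise constants, that are bounded in $L_2$ and in $H^1$ (Theorems~\ref{thm:Pi} and~\ref{thm:E}).
\item The preconditioner \eqref{svv} becomes uniform, at no additional cost, after two changes. At a vertex one averages only over the triangles \emph{whose shortest edge contains that vertex}, and in the diagonal term one uses the length of the shortest edge (Theorem~\ref{thm:pos}). A variant covers any fixed polynomial degree (Proposition~\ref{prop:high}).
\item For operators of order $-2s\in[-2,0]$ and piecewise constants, a uniform preconditioner is obtained from $B$ discretized with continuous cubics on the same mesh (Theorem~\ref{thm:neg}).
\item On simply connected $\Gamma$, every uniformly stable lowest order Raviart--Thomas discretization of the electric field integral equation has a uniform preconditioner that consists of sparse matrices and four applications of the scalar single layer operator (Theorem~\ref{thm:efie}).
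\item Given (M1)--(M3), condition (M4) is \emph{equivalent} to the existence of projectors onto the continuous piecewise linears that are local in the sense of \cite{SvV20b} and uniformly bounded in $L_2$ and $H^1$ (Theorem~\ref{thm:nec}).
\end{itemize}
None of the preconditioners uses a dual mesh, a refinement, or the solution of a global system.

\subsection{Outline}
Sect.~\ref{sec:not} fixes notation, and Sect.~\ref{sec:op} states the abstract principle. The triangulations are studied in Sect.~\ref{sec:mesh}, and the Fortin operators are constructed in Sect.~\ref{sec:fortin}. They are applied to scalar problems in Sect.~\ref{sec:scalar}, and to the electric field integral equation in Sect.~\ref{sec:efie}. Sect.~\ref{sec:sharp} contains the negative results. Higher order elements and surfaces with a boundary are treated in Sect.~\ref{sec:ext}.

\section{Notations}\label{sec:not}
Throughout, $\Gamma$ is the connected boundary of a bounded Lipschitz polyhedron $\Omega\subset\R^3$, with unit normal $\bm n$. The symbols $\nabla$ and $\divg$ denote the surface gradient and divergence, and $\langle\cdot,\cdot\rangle$ is the $L_2(\Gamma)$ scalar product or its extension to a duality pairing. For $s\in[0,1]$ we set $H^s:=[L_2(\Gamma),H^1(\Gamma)]_s$ and $H^{-s}:=(H^s)'$, with norms $\|\cdot\|_{\pm s}$. Norms of $\R^3$-valued functions are taken componentwise.

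We write $a\lesssim b$, or $a=O(b)$, when $|a|\le Cb$ with $C$ depending only on $\Gamma$, on the constant $K$ in (M1)--(M4), and on fixed data such as $s$, $\beta$, polynomial degrees and the bounds for $B$. We write $a\eqsim b$ when $a\lesssim b\lesssim a$. For a Hilbert space $\mathscr Y$, the set of bounded and coercive operators $\mathscr Y\to\mathscr Y'$ is $\cLis(\mathscr Y,\mathscr Y')$. A family belongs to it \emph{uniformly} when the norms are $\lesssim1$ and the coercivity constants are $\gtrsim1$. Spaces are real. When $B$ is self-adjoint, the preconditioners are symmetric and positive definite, and their bounds carry over to the complexified spaces.

Triangulations $\tria$ are conforming and consist of closed flat triangles. The spaces of discontinuous and continuous piecewise polynomials of degree $\ell$ are $\Ss^{-1,\ell}_\tria$ and $\Ss^{0,\ell}_\tria$. For $m\in\Ss^{-1,0}_\tria$ we write $m_T:=m|_T$. The hat function of a vertex $\nu$ is $\phi_\nu$, and
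\[
\omega_\nu:=\supp\phi_\nu,\qquad \omega_T:=\textstyle\bigcup_{\nu\in T}\omega_\nu .
\]
The subscript $\tria$ is omitted on auxiliary operators and on matrices.

\section{Operator preconditioning}\label{sec:op}
We use operator preconditioning in the form of Nepomnyaschikh's fictitious space lemma \cite{Nep91}.

\begin{proposition}\label{prop:fict}
Let $\ZZ$ and $\V_\tria$ be Hilbert spaces, and $P\in\cL(\ZZ,\V_\tria)$. Suppose that every $v\in\V_\tria$ equals $Pz$ for some $z$ with $\|z\|_\ZZ\le c\|v\|_{\V_\tria}$. Let $B\in\cLis(\ZZ',\ZZ)$ have coercivity constant $\alpha$. Then $G_\tria:=PBP'\in\cLis(\V_\tria',\V_\tria)$, with norm at most $\|P\|^2\|B\|$ and coercivity constant at least $\alpha c^{-2}$.
\end{proposition}

\begin{proof}
The bound on the norm is clear. For $f\in\V_\tria'$, the identity $f(v)=(P'f)(z)$ gives $\|f\|\le c\|P'f\|$. Hence $f(G_\tria f)\ge\alpha\|P'f\|^2\ge\alpha c^{-2}\|f\|^2$.
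\end{proof}

If $G_\tria\in\cLis(\V_\tria',\V_\tria)$ uniformly, then it is a uniform preconditioner for \emph{every} uniformly boundedly invertible family $A_\tria\colon\V_\tria\to\V_\tria'$. In particular, the spectral condition numbers $\kappa_S(G_\tria A_\tria)$ are bounded.

\subsection{Implementation}
Suppose that $P'$ maps $\V_\tria'$ into a finite element subspace of $\ZZ'$, and let $\bm p$ be its matrix. Then $G_\tria$ is represented by $\bm p^\top\bm B\bm p$, where $\bm B$ is the Galerkin matrix of $B$ on that subspace. Our task is to find a $P$ for which this subspace lives on $\tria$ itself and $\bm p$ is sparse.

\section{Anisotropic triangulations}\label{sec:mesh}
\subsection{Assumptions}\label{sec:assump}
In each $T\in\tria$ we select a shortest edge $b_T$, called the \emph{base}. The opposite vertex $a_T$ is the \emph{apex}, and the other two edges are the \emph{legs}. We set
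\[
h_T:=|b_T|,\qquad H_T:=\diam T,\qquad t_T:=\phi_{a_T}|_T,
\]
as well as $h_\nu:=\min_{T\ni\nu}h_T$, $H_\nu:=\max_{T\ni\nu}H_T$ and $h_\tria|_T:=h_T$. We consider families of triangulations for which, with one constant $K$,
\begin{itemize}
\item[(M1)] all angles are at most $\pi-1/K$;
\item[(M2)] every vertex belongs to at most $K$ triangles;
\item[(M3)] $|T|\le K|T'|$ whenever $T$ and $T'$ share an edge;
\item[(M4)] every vertex lies on at most two edges that are bases of triangles with $H_T>Kh_T$.
\end{itemize}
The first is the maximum angle condition of \cite{BA76}. Conditions like (M2) and (M3) are customary on degenerate meshes, cf.~\cite{GHS05}. The last one says that chains of short edges do not branch. All four follow from uniform shape regularity.

\begin{remark}\label{rem:graded}
Split $\Gamma$ conformingly into finitely many flat, strictly convex quadrilaterals. Take a partition of $[0,1]$ that is symmetric about $\frac12$, with interval lengths $\Delta_i$ such that $\Delta_i\eqsim\Delta_{i+1}$. Algebraic and geometric gradings of any fixed strength are of this kind. Map the tensor product grid bilinearly onto each quadrilateral, and cut each cell along either diagonal.

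The cells have sides $\eqsim\Delta_i$ and $\eqsim\Delta_j$, and their angles are bounded away from $0$ and $\pi$. This gives (M1)--(M3). At the corners of the quadrilaterals the aspect ratios are bounded. At any other vertex where they are large, the only bases are the two grid edges in the finer direction. So (M4) holds as well.
\end{remark}

An edge is called \emph{short} if it is the base of both adjacent triangles, and \emph{long} if it is a leg of both.

\begin{lemma}\label{lem:geo}
Assume {\rm(M1)--(M3)}. The legs of $T$ have length $\eqsim H_T$, the angles at the endpoints of $b_T$ are bounded away from $0$ and $\pi$, and $|T|\eqsim h_TH_T$. If $T$ and $T'$ share an edge, then $h_T\eqsim h_{T'}$ and $H_T\eqsim H_{T'}$. If that edge is neither short nor long, then moreover $H_T\eqsim h_T$.
\end{lemma}

\begin{proof}
The legs are the two longest edges, so their lengths are at least $H_T/2$. The angles at the base are the two largest ones, so they lie in $[\frac1{2K},\pi-\frac1K]$. This gives $|T|\eqsim h_TH_T$. For a short or a long common edge, one of the two comparisons is immediate, and the other follows from (M3). If the edge is a leg of $T$ and the base of $T'$, then $H_T\eqsim h_{T'}$, and (M3) gives $h_T\eqsim H_{T'}$. Thus $H_{T'}\eqsim h_T\le H_T\eqsim h_{T'}\le H_{T'}$.
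\end{proof}

By (M2), each of $h_T$, $H_T$ and $|T|$ varies only by a bounded factor over any fixed number of layers of triangles, and the patches have bounded overlap. We will use this tacitly.

The lemma also shows that $|\nabla t_T|\eqsim H_T^{-1}$, and that $\|\nabla q\|_{L_\infty(T)}\lesssim h_T^{-1}\|q\|_{L_\infty(T)}$ for polynomials $q$ of fixed degree. For $v$ affine on $T$ and $b_T=[\nu_1,\nu_2]$,
\begin{equation}\label{grad}
|\nabla v|\lesssim h_T^{-1}|v(\nu_1)-v(\nu_2)|+H_T^{-1}|v(a_T)-v(\nu_1)|.
\end{equation}
An affine transformation gives $\|u-\fint_eu\|_{L_2(T)}\lesssim H_T|u|_{H^1(T)}$ for each edge $e$ of $T$. By chaining these estimates,
\begin{equation}\label{poinc}
\inf_{c\in\R}\|u-c\|_{L_2(\omega)}\lesssim H_T|u|_{H^1(\omega)}\qquad(\omega\in\{T,\omega_\nu,\omega_T\},\ \nu\in T).
\end{equation}

\subsection{Fans and twins}
A \emph{fan at $\nu$} is a sequence $T_0,\dots,T_n$ ($n\ge1$) of distinct triangles such that
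\begin{itemize}
\item $e_i:=T_{i-1}\cap T_i$ is a long edge that contains $\nu$, for $1\le i\le n$;
\item $\nu$ lies on the bases of $T_0$ and $T_n$, and is the apex of $T_1,\dots,T_{n-1}$.
\end{itemize}
A fan is identified with its reverse. The $e_i$ are its \emph{interior edges}, and its \emph{ends} $T_0$ and $T_n$ are called \emph{twins at $\nu$}. An edge is an interior edge of at most one fan at each of its endpoints. The apexes of twins are connected by the bases of $T_1,\dots,T_{n-1}$, so that
\begin{equation}\label{apex}
|a_{T_0}-a_{T_n}|\lesssim h_\nu .
\end{equation}

All averages at a vertex will be taken over the set
\[
\tria_\nu:=\{T\in\tria\colon\nu\in b_T\}.
\]
If this set is empty, we let $\tria_\nu$ be the set of all triangles that contain $\nu$.

We call $T$ \emph{thin} if $H_T>\Lambda h_T$, with $\Lambda$ as in the next lemma. This notion is used in the proofs only.

\begin{lemma}\label{lem:fans}
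Assume {\rm(M1)--(M3)}. There is a $\Lambda\lesssim1$ such that for each vertex $\nu$ of a thin triangle the following holds. All edges at $\nu$ are short or long, at least one is short, and the short ones cut the cycle of triangles around $\nu$ into fans. The set $\tria_\nu$ consists of the ends of these fans. Under {\rm(M4)} there are one or two fans.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geo}, for large $\Lambda$ all edges at $\nu$ are short or long, and all triangles at $\nu$ have $H_T>Kh_T$. Their apex angles are $O(\Lambda^{-1})$, whereas the total angle of $\Gamma$ at any point is $\gtrsim1$. By (M2), for large $\Lambda$ the vertex $\nu$ is therefore not the apex of all of them, and so it lies on a short edge.

Cut the cycle along the short edges. Each resulting arc begins and ends with a triangle whose base contains $\nu$. These two triangles differ, because a triangle has only one base. The other triangles in the arc have two legs at $\nu$, so $\nu$ is their apex. Finally, (M4) bounds the number of cuts by two.
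\end{proof}

\subsection{A discrete gradient}
For $m\in\Ss^{-1,0}_\tria$ we set
\[
\delta_\nu(m):=\max_{T,T'\ni\nu}\frac{|m_T-m_{T'}|}{H_\nu}+\max_{T,T'\text{ twins at }\nu}\frac{|m_T-m_{T'}|}{h_\nu},
\]
where an empty maximum is zero. For a union $\omega$ of triangles, $\delta_\omega(m):=\max_{\nu\in\omega}\delta_\nu(m)$. For a fixed $\mu\in\cP_1$ we define $Q_\mu\colon L_2(\Gamma)\to\Ss^{-1,0}_\tria$ by
\[
(Q_\mu u)_T:=\fint_T\mu(t_T)\,u .
\]
Then $Q:=Q_1$ is the $L_2$-orthogonal projector.

The means of a smooth function over two adjacent thin triangles may differ by an amount of order $H_T$. The point of the next lemma is that for twins they differ only by $O(h_T)$.

\begin{lemma}\label{lem:means}
Assume {\rm(M1)--(M3)}. For $u\in H^1$ and every vertex $\nu$,
\[
\delta_\nu(Q_\mu u)\lesssim|\omega_\nu|^{-1/2}|u|_{H^1(\omega_\nu)}.
\]
\end{lemma}

\begin{proof}
Since $Q_\mu$ maps constants to constants, \eqref{poinc} bounds the first term of $\delta_\nu$.

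For a triangle $T$ with $b_T=[\nu_1,\nu_2]$, put
\[
\hat u(t,\xi):=u\big((1-t)((1-\xi)\nu_1+\xi\nu_2)+ta_T\big)\qquad(t,\xi\in[0,1]).
\]
The area element is $2|T|(1-t)\,dt\,d\xi$, and $|\partial_\xi\hat u|\le(1-t)h_T|\nabla u|$. Hence, for all $\xi,\xi'\in[0,1]$,
\begin{equation}\label{fibre}
\|\hat u(\cdot,\xi)-\hat u(\cdot,\xi')\|_{L_2(0,1)}\le\|\partial_\xi\hat u\|_{L_2((0,1)^2)}\le h_T|T|^{-1/2}|u|_{H^1(T)}=:\varepsilon_T .
\end{equation}

Let $T_0,\dots,T_n$ be a fan at $\nu$. Let $u_i\in L_2(0,1)$ be the trace of $u$ on $e_i$, parametrized affinely starting at $\nu$. The edges $e_i$ and $e_{i+1}$ are the two legs of $T_i$, both parametrized from its apex. So \eqref{fibre} gives $\|u_i-u_{i+1}\|_{L_2(0,1)}\le\varepsilon_{T_i}$. The edge $e_1$ is a leg of $T_0$, parametrized from its base. So \eqref{fibre} also gives
\[
(Q_\mu u)_{T_0}=\int_0^12(1-t)\mu(t)u_1(t)\,dt+O(\varepsilon_{T_0}).
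\]
The same formula holds with $T_n$ and $u_n$. As $n\le K$, the proof is complete.
\end{proof}

\section{Local Fortin operators}\label{sec:fortin}
\subsection{Continuous piecewise linears}
Define $M\colon\Ss^{-1,0}_\tria\to\Ss^{0,1}_\tria$ and $\Pi\colon L_2(\Gamma)\to\Ss^{0,1}_\tria$ by
\[
(Mm)(\nu):=\frac1{\#\tria_\nu}\sum_{T\in\tria_\nu}m_T,\qquad
(\Pi u)(\nu):=\frac1{\#\tria_\nu}\sum_{T\in\tria_\nu}\fint_T(12\phi_\nu-3)u .
\]
With $\widetilde Q:=Q_{3-6t}$, we further set $R:=\Pi-M\widetilde Q$.

\begin{lemma}\label{lem:M}
Assume {\rm(M1)--(M4)}. For $m\in\Ss^{-1,0}_\tria$ and $T\in\tria$,
\[
\|Mm-m_T\|_{L_\infty(T)}\lesssim H_T\delta_T(m),\qquad\|\nabla Mm\|_{L_\infty(T)}\lesssim\delta_T(m).
\]
\end{lemma}

\begin{proof}
The first estimate holds because $(Mm)(\nu)$ is a mean of values of $m$ on $\omega_\nu$. If $T$ is not thin, it implies the second one.

Let $T$ be thin, let $\bar T$ be the other triangle with base $b_T$, and let $\nu$ be an endpoint of $b_T$. We apply Lemma~\ref{lem:fans}. If there is one fan at $\nu$, then $\tria_\nu=\{T,\bar T\}$. If there are two, then $\tria_\nu$ consists of $T$, $\bar T$, and one twin of each. In both cases
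\[
(Mm)(\nu)=\tfrac12(m_T+m_{\bar T})+O(h_T\delta_T(m)).
\]
So the values of $Mm$ at the two endpoints of $b_T$ differ by $O(h_T\delta_T(m))$, and \eqref{grad} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:Pi}
Assume {\rm(M1)--(M4)}. Then $\Pi$ is a projector onto $\Ss^{0,1}_\tria$, and for $T\in\tria$,
\[
\|\Pi u\|_{L_2(T)}\lesssim\|u\|_{L_2(\omega_T)},\qquad|\Pi u|_{H^1(T)}\lesssim|u|_{H^1(\omega_T)}.
\]
Moreover, for $s\in[0,1]$, $u\in H^s$ and $v\in\Ss^{0,1}_\tria$,
\begin{equation}\label{frac}
\|\Pi u\|_s+\|MQu\|_s+\|h_\tria^{-s}Ru\|_0\lesssim\|u\|_s,\qquad\|v\|_s\lesssim\|h_\tria^{-s}v\|_0 .
\end{equation}
\end{theorem}

\begin{proof}
For $v$ affine on $T\ni\nu$ one has $\fint_T(12\phi_\nu-3)v=v(\nu)$, so $\Pi$ is a projector. The local $L_2$-bounds for $\Pi$, $MQ_\mu$ and $R$ follow from the Cauchy--Schwarz inequality. Lemmas~\ref{lem:M} and~\ref{lem:means} give
\[
|MQ_\mu u|_{H^1(T)}\lesssim|u|_{H^1(\omega_T)}.
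\]

The value $(Ru)(\nu)$ is the mean over $T\in\tria_\nu$ of $\fint_T(12\phi_\nu-6+6t_T)u$. If $b_T=[\nu,\nu']$, the weight equals
\begin{equation}\label{Rweight}
6(\phi_\nu-\phi_{\nu'})=\pm6(1-t)(1-2\xi).
\end{equation}
It has mean zero in $\xi$, so by \eqref{fibre} the integral is $O(\varepsilon_T)$. If $\nu$ lies on no base, then by Lemma~\ref{lem:fans} no triangle at $\nu$ is thin. The weight still has mean zero on $T$, so the same bound follows from \eqref{poinc}. We conclude that
\[
|Ru|_{H^1(T)}\lesssim h_T^{-1}\|Ru\|_{L_2(T)}\lesssim|u|_{H^1(\omega_T)},
\]
which proves the local $H^1$-bound for $\Pi=M\widetilde Q+R$.

Summation over $T$ and interpolation give the first estimate in \eqref{frac}. For the second, interpolate between $\|\Pi u\|_0\lesssim\|u\|_0$ and $\|\Pi u\|_1\lesssim\|h_\tria^{-1}u\|_0$, and take $u=v$.
\end{proof}

\subsection{Piecewise constants}
We now look for a continuous function with prescribed means $m_T$, and with a gradient that is controlled by $\delta(m)$. On shape regular meshes it suffices to correct a piecewise linear function with element bubbles (\cite{SvV20a}). Here that would lose a factor $H_T/h_T$. We therefore first make a correction that is almost constant in the short direction.

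Let $r:=m-QMm$. For an edge $e$ with endpoint $\nu$, let $\rho_{e,\nu}$ be the mean of the values of $r$ on the two ends of the fan at $\nu$ that has $e$ as an interior edge. If there is no such fan, in particular if $e$ is not long, let $\rho_{e,\nu}:=0$. On a triangle $T$ with apex $a$, and with $t=t_T$, define
\begin{equation}\label{defg}
g|_T:=6t\sum_{\nu\in b_T}\phi_\nu\big[(3-5t)\rho_{[\nu,a],\nu}+(5t-2)\rho_{[\nu,a],a}\big].
\end{equation}
This function vanishes on all edges that are not long. On a long edge $e=[\nu,\nu']$ it equals, from either side,
\[
6\phi_\nu\phi_{\nu'}\big[(3\phi_\nu-2\phi_{\nu'})\rho_{e,\nu}+(3\phi_{\nu'}-2\phi_\nu)\rho_{e,\nu'}\big].
\]
So $g\in\Ss^{0,3}_\tria$. With the bubbles $\theta_T:=60\prod_{\nu\in T}\phi_\nu$, which have mean one on $T$, we set
\[
Em:=Mm+g+\sum_{T\in\tria}(r-Qg)_T\,\theta_T .
\]

\begin{theorem}\label{thm:E}
Assume {\rm(M1)--(M4)}. The linear map $E\colon\Ss^{-1,0}_\tria\to\Ss^{0,3}_\tria$ satisfies $QE=\Id$, and $Em|_T$ depends only on the values of $m$ on the triangles that meet $\omega_T$. Furthermore,
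\begin{equation}\label{Ebound}
\|Em\|_0\lesssim\|m\|_0,\qquad\|\nabla Em\|_{L_\infty(T)}\lesssim\delta_{\omega_T}(m)\quad(T\in\tria).
\end{equation}
Consequently, $\|EQ_\mu u\|_s\lesssim\|u\|_s$ for $s\in[0,1]$ and $u\in H^s$.
\end{theorem}

\begin{proof}
The identity $QE=\Id$, the locality and the $L_2$-bound are clear from the construction. Fix $T$, and write $\delta:=\delta_{\omega_T}(m)$. Lemma~\ref{lem:M} gives $|\nabla Mm|\lesssim\delta$ and $|r|\lesssim H_T\delta$ on $\omega_T$. If $T$ is not thin, then both corrections to $Mm$ are $O(h_T\delta)$ on $T$, and the gradient bound follows.

Let $T$ be thin. Lemma~\ref{lem:means} applied to $Mm$, together with the definition of $\delta$, shows that
\[
|r_{T'}-r_{T''}|\lesssim h_T\delta\quad\text{for twins $T',T''$ at a vertex of $T$.}
\]
By Lemma~\ref{lem:fans}, for $\nu\in b_T$ the triangle $T$ is an end of the fan at $\nu$ with interior edge $[\nu,a]$. Hence $\rho_{[\nu,a],\nu}=r_T+O(h_T\delta)$. The two legs of $T$ are interior edges of one and the same fan at $a$. Hence $\rho:=\rho_{[\nu,a],a}$ is the same for both $\nu\in b_T$.

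Since $\sum_{\nu\in b_T}\phi_\nu=1-t$, formula \eqref{defg} becomes
\[
g|_T=\gamma(t_T)+\tilde g,\qquad\gamma(t):=6t(1-t)\big[(3-5t)r_T+(5t-2)\rho\big],
\]
where $\tilde g$ is a cubic of size $O(h_T\delta)$. Therefore
\[
|\nabla g|\lesssim H_T^{-1}(|r_T|+|\rho|)+\delta\lesssim\delta\quad\text{on }T.
\]
From $\int_0^1t(1-t)^2\,dt=\frac1{12}$ and $\int_0^1t^2(1-t)^2\,dt=\frac1{30}$ we get
\[
\fint_T\gamma(t_T)=\int_0^12(1-t)\gamma(t)\,dt=r_T .
\]
So $(r-Qg)_T=O(h_T\delta)$, and the bubble term has a gradient of size $O(\delta)$ too. This proves \eqref{Ebound}.

By \eqref{Ebound} and Lemma~\ref{lem:means}, $EQ_\mu$ is uniformly bounded in $L_2(\Gamma)$ and in $H^1$. The last statement follows by interpolation.
\end{proof}

\section{Application to operators of positive and negative order}\label{sec:scalar}
\subsection{Positive order}
Let $\bm p$ be the matrix with entries
\[
\bm p_{T\nu}:=\begin{cases}(|T|\,\#\tria_\nu)^{-1}&\text{if }T\in\tria_\nu,\\0&\text{otherwise.}\end{cases}
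\]

\begin{theorem}\label{thm:pos}
Assume {\rm(M1)--(M4)}. Let $s\in[0,1]$, $\beta>0$, and $\V_\tria:=(\Ss^{0,1}_\tria,\|\cdot\|_s)$ with the nodal basis. Let $\bm B$ be the Galerkin matrix of some $B\in\cLis(H^{-s},H^s)$ with respect to the indicator functions of the triangles. Then
\begin{equation}\label{Gpos}
\bm G^+:=\bm p^\top\bm B\,\bm p+\beta\diag\big\{h_\nu^{2s}/|\omega_\nu|\big\}
\end{equation}
represents an operator that is in $\cLis(\V_\tria',\V_\tria)$ uniformly.
\end{theorem}

\begin{proof}
Let $\mathscr Y$ be the space $\Ss^{0,1}_\tria$ with the squared norm
\[
\|w\|_{\mathscr Y}^2:=\sum_\nu h_\nu^{-2s}|\omega_\nu|\,w(\nu)^2\eqsim\|h_\tria^{-s}w\|_0^2 .
\]
On $\ZZ:=H^s\times\mathscr Y$ define $P(u,w):=MQu+w$. By \eqref{frac}, $P$ is uniformly bounded. Since $QE=\Id$, any $v\in\V_\tria$ can be written as
\[
v=\Pi v=M\widetilde Qv+Rv=P(E\widetilde Qv,Rv).
\]
Theorem~\ref{thm:E} and \eqref{frac} give $\|E\widetilde Qv\|_s+\|Rv\|_{\mathscr Y}\lesssim\|v\|_s$. Now apply Proposition~\ref{prop:fict}, with $B$ on the first factor and $\beta$ times the inverse Riesz map of $\mathscr Y$ on the second. The matrix of $(MQ)'$ is $\bm p$, so the resulting matrix is \eqref{Gpos}.
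\end{proof}

\subsection{Negative order}
With $\chi_T:=E\mathbf 1_T$, the adjoint of $EQ$ is
\begin{equation}\label{Pminus}
P^-f:=\sum_{T\in\tria}\frac{\langle f,\chi_T\rangle}{|T|}\mathbf 1_T .
\end{equation}
Because $QE=\Id$, it is a projector onto $\Ss^{-1,0}_\tria$. By Theorem~\ref{thm:E} it is uniformly bounded in $H^{-s}$ for $s\in[0,1]$.

\begin{theorem}\label{thm:neg}
Assume {\rm(M1)--(M4)}. Let $s\in[0,1]$, and $\V_\tria:=(\Ss^{-1,0}_\tria,\|\cdot\|_{-s})$ with the basis $\{\mathbf 1_T\}$. For some basis of $\Ss^{0,3}_\tria$, let $\bm e$ be the matrix of $E$, and $\bm B$ the Galerkin matrix of a $B\in\cLis(H^s,H^{-s})$. Then, with $\bm D:=\diag\{|T|\}$,
\[
\bm G^-:=\bm D^{-1}\bm e^\top\bm B\,\bm e\,\bm D^{-1}
\]
represents an operator that is in $\cLis(\V_\tria',\V_\tria)$ uniformly.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:fict} with $\ZZ=H^{-s}$, $P=P^-$ and $z=v$. By \eqref{Pminus}, the matrix of $P'$ is $\bm e\bm D^{-1}$.
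\end{proof}

\subsection{Implementation}
The matrix $\bm p$, and in the Lagrange basis also $\bm e$, has a bounded number of nonzero entries per column. Both are assembled in $O(\#\tria)$ operations. One application of $\bm G^\pm$ thus costs one application of $\bm B$ and $O(\#\tria)$ further operations. The operators $E$ and $R$ do not enter $\bm G^+$.

For $s=\frac12$, Theorem~\ref{thm:pos} preconditions the hypersingular operator with the single layer operator, and Theorem~\ref{thm:neg} does the converse. As usual, the hypersingular operator is made coercive by adding a rank one term.

\section{Application to the electric field integral equation}\label{sec:efie}
In this section $\Gamma$ is simply connected. For each edge $e$ we label the adjacent triangles $T_e^\pm$, and write $[m]_e:=m_{T_e^+}-m_{T_e^-}$. The lowest order Raviart--Thomas (RWG) space $\RT_\tria$ has the basis $\{f_e\}$, where $f_e$ has unit flux from $T_e^-$ to $T_e^+$ and no flux through the other edges. For $k\in(0,1]$ we equip it with
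\[
\|w\|_{(k)}^2:=k^2\|w\|_{-1/2}^2+\|\divg w\|_{-1/2}^2 .
\]
For $k=1$ this is the norm of the energy space $H^{-1/2}(\divg,\Gamma)$. The parameter $k$ gives the natural scaling at small wavenumbers.

With $\curl\varphi:=\nabla\varphi\times\bm n$, we use three known facts.
\begin{itemize}
\item[(F1)] The map $z\mapsto\divg(z\times\bm n)$ is bounded from $(H^{1/2})^3$ to $H^{-1/2}$. Every $g\in H^{-1/2}$ with $\langle g,1\rangle=0$ is the image of some $z$ with $\|z\|_{1/2}\lesssim\|g\|_{-1/2}$.
\item[(F2)] $\|\curl\varphi\|_{-1/2}\eqsim\inf_{c\in\R}\|\varphi-c\|_{1/2}$ for $\varphi\in H^1$.
\item[(F3)] The divergence-free elements of $\RT_\tria$ form the space $\curl\Ss^{0,1}_\tria$.
\end{itemize}
For (F1), if $z$ is the trace of $Z\in H^1(\Omega)^3$, then $\divg(z\times\bm n)=\bm n\cdot\operatorname{\mathbf{curl}}Z$, see \cite{BCS02}. Given $g$, take for $Z$ an $H^1$ vector potential (\cite[Thm.~I.3.4]{GR86}) of the gradient of a harmonic function with Neumann data $g$. Fact (F2) follows from Maue's formula and the ellipticity of the single layer and hypersingular operators (\cite[Ch.~3]{SS11}). Fact (F3) expresses that $\Gamma$ is simply connected.

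We will use a regular decomposition, as Hiptmair and Xu did for volume problems \cite{HX07}, and Hiptmair and Mao on surfaces \cite{HM12}. The new ingredient is the operator that transfers the regular part to $\RT_\tria$.

\subsection{A transfer operator}
\begin{lemma}\label{lem:sigma}
Assume {\rm(M1)--(M4)}. There are tangential fields $\sigma_e\in(\Ss^{-1,2}_\tria)^3$, each supported within a fixed number of layers around $e$, with
\[
\|\sigma_e\|_{L_\infty(\Gamma)}\lesssim|e|/|T_e^+|,\qquad\nabla Em=\sum_e[m]_e\,\sigma_e\quad(m\in\Ss^{-1,0}_\tria).
\]
\end{lemma}

\begin{proof}
Fix $T$. Let $\mathcal E_T$ be the set of edges that contain a vertex of $\omega_T$, and let $j_T(m):=(|e|[m]_e)_{e\in\mathcal E_T}$. Every $e\in\mathcal E_T$ satisfies $H_T^{-1}\lesssim|e|/|T|$, and the long ones satisfy $h_T^{-1}\lesssim|e|/|T|$. Twins are connected across long edges. Therefore $\delta_{\omega_T}(m)\lesssim|T|^{-1}|j_T(m)|$.

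By \eqref{Ebound}, $\nabla Em|_T=L_Tj_T(m)$ for a linear map $L_T$ from the range of $j_T$ into the quadratic tangential fields on $T$. Its norm, with values measured in $L_\infty(T)$, is $\lesssim|T|^{-1}$. Extend $L_T$ by zero on the orthogonal complement of this range in $\R^{\mathcal E_T}$. For $e\in\mathcal E_T$, let $\sigma_e|_T$ be $|e|$ times the image of the $e$-th unit vector. For other $e$, let $\sigma_e|_T:=0$.
\end{proof}

For $z\in L_2(\Gamma)^3$ we define
\[
Jz:=\sum_e\langle z\times\bm n,\sigma_e\rangle f_e\in\RT_\tria .
\]

\begin{lemma}\label{lem:J}
Assume {\rm(M1)--(M4)}. For $z\in(H^{1/2})^3$,
\[
\divg Jz=P^-\divg(z\times\bm n),\qquad\|Jz\|_{-1/2}+\|\divg Jz\|_{-1/2}\lesssim\|z\|_{1/2}.
\]
\end{lemma}

\begin{proof}
Let $w:=Jz$ and $g:=\divg w\in\Ss^{-1,0}_\tria$. Since $\langle\divg f_e,u\rangle=-[Qu]_e$,
\[
\langle g,u\rangle=-\langle z\times\bm n,\nabla EQu\rangle=\langle\divg(z\times\bm n),EQu\rangle .
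\]
This is the stated identity. With (F1) it gives $\|g\|_{-1/2}\lesssim\|z\|_{1/2}$.

For each $T$ select an endpoint $\nu_T$ of $b_T$, and write
\[
w(x)=w_0+\tfrac12g_T(x-\nu_T)\quad(x\in T),
\]
with $w_0$ piecewise constant. The vector $w_0|_T$ is determined by the normal components of $w$ on the two edges of $T$ at $\nu_T$, whose angle is bounded away from $0$ and $\pi$. By Lemma~\ref{lem:sigma}, the normal component on such an edge $e$ is
\[
|e|^{-1}\langle z\times\bm n,\sigma_e\rangle=O\big(|T|^{-1/2}\|z\|_{L_2(\supp\sigma_e)}\big).
\]
Hence $\|w_0\|_0\lesssim\|z\|_0$.

The remaining part has to be estimated weakly. For $\zeta\in L_2(\Gamma)^3$, define $N\zeta\in\Ss^{-1,0}_\tria$ by $(N\zeta)_T:=\fint_T(x-\nu_T)\cdot\zeta$. As $QE=\Id$,
\begin{equation}\label{weak}
\langle w-w_0,\zeta\rangle=\tfrac12\langle g,N\zeta\rangle=\tfrac12\langle g,EN\zeta\rangle .
\end{equation}
Clearly $|(N\zeta)_T|\lesssim H_T|T|^{-1/2}\|\zeta\|_{L_2(T)}$. Let $T,T'$ be twins at $\nu$. By \eqref{apex}, on both triangles $S\in\{T,T'\}$ we have $x-\nu_S=t_S\,(a_T-\nu)+O(h_\nu)$. Thus, with $\mu(t)=t$,
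\[
(N\zeta)_T-(N\zeta)_{T'}=(a_T-\nu)\cdot\big((Q_\mu\zeta)_T-(Q_\mu\zeta)_{T'}\big)+O\big(h_\nu|\omega_\nu|^{-1/2}\|\zeta\|_{L_2(\omega_\nu)}\big).
\]
These two estimates and Lemma~\ref{lem:means} give $\delta_\nu(N\zeta)\lesssim|\omega_\nu|^{-1/2}\|\zeta\|_{H^1(\omega_\nu)}$. By \eqref{Ebound}, $EN$ is then uniformly bounded in $L_2$ and in $H^1$, and so in $H^{1/2}$. Now \eqref{weak} yields $\|w-w_0\|_{-1/2}\lesssim\|g\|_{-1/2}$.
\end{proof}

\subsection{The preconditioner}
Let $V\in\cLis(H^{-1/2},H^{1/2})$ be the Laplace single layer operator, and $\bm V$ its Galerkin matrix for an elementwise basis of $\Ss^{-1,2}_\tria$. Let $\bm j_i$ be the matrix whose $e$-th column contains the coefficients of the $i$-th component of $\bm n\times\sigma_e$. Let $\bm c$ be the matrix of $\curl\colon\Ss^{0,1}_\tria\to\RT_\tria$, which is a signed incidence matrix. Finally, let $\bm G^+$ be given by \eqref{Gpos} with $s=\frac12$ and $B=V$.

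\begin{theorem}\label{thm:efie}
Assume {\rm(M1)--(M4)}, and let $\Gamma$ be simply connected. With $\V_\tria:=(\RT_\tria,\|\cdot\|_{(k)})$, the matrix
\[
\bm G:=k^{-2}\,\bm c\,\bm G^+\bm c^\top+\sum_{i=1}^3\bm j_i^\top\bm V\bm j_i
\]
represents an operator that is in $\cLis(\V_\tria',\V_\tria)$ uniformly in $\tria$ and in $k\in(0,1]$.
\end{theorem}

\begin{proof}
On $\ZZ:=(\Ss^{0,1}_\tria,k\|\cdot\|_{1/2})\times(H^{1/2})^3$ define $P(\varphi,z):=\curl\varphi+Jz$. By (F2) and Lemma~\ref{lem:J}, $P$ is uniformly bounded.

Given $w\in\RT_\tria$, use (F1) to select $z$ with $\divg(z\times\bm n)=\divg w$ and $\|z\|_{1/2}\lesssim\|\divg w\|_{-1/2}$. Then $\divg Jz=P^-\divg w=\divg w$. By (F3), $w-Jz=\curl\varphi$ for some $\varphi\in\Ss^{0,1}_\tria$. After adding a suitable constant to $\varphi$, (F2) and Lemma~\ref{lem:J} give
\[
k\|\varphi\|_{1/2}\lesssim k\|w\|_{-1/2}+k\|z\|_{1/2}\lesssim\|w\|_{(k)} .
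\]
Now apply Proposition~\ref{prop:fict}, with $k^{-2}$ times the operator from Theorem~\ref{thm:pos} on the first factor, and $V$ componentwise on the second. Since $\langle z\times\bm n,\sigma_e\rangle=\langle z,\bm n\times\sigma_e\rangle$, the resulting matrix is $\bm G$.
\end{proof}

The matrices $\bm j_i$ are sparse, and the proof of Lemma~\ref{lem:sigma} computes them by linear algebra of bounded size on each triangle. In contrast to the refinement-free preconditioner of \cite{AAE19}, no graph Laplacian has to be inverted.

Theorem~\ref{thm:efie} concerns the preconditioner only. To bound $\kappa_S(G_\tria A_\tria)$, the discretized operators $A_\tria$ must be uniformly boundedly invertible. For a fixed imaginary wavenumber this follows from coercivity. For a real wavenumber it is the stability of the Galerkin method, which we take as a hypothesis; see \cite{BN16} for results on graded meshes.

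\section{Necessity of the modification and of the assumptions}\label{sec:sharp}
\subsection{Averaging over full patches}
Let $\Gamma=\partial[0,1]^3$, and $h=1/(9n)$ with $n\in\mathbb N$ large. In the $x_1$- and $x_3$-directions take the nodes $0,\frac12,1$. In the $x_2$-direction take a partition whose intervals in $[\frac13,\frac23]$ have lengths $h$ and $2h$ alternately. Outside this zone let the lengths grow geometrically, up to end intervals of length $\eqsim1$. Cut each rectangle of the induced partition of $\Gamma$ along a diagonal, choosing positive slopes on the face $x_3=0$. These triangulations satisfy (M1)--(M4), and their maximal aspect ratio is $\eqsim h^{-1}$.

\begin{proposition}\label{prop:fail}
Let $s\in(0,1]$, and $\V_\tria=(\Ss^{0,1}_\tria,\|\cdot\|_s)$ on these triangulations. Let $B\in\cLis(H^{-s},H^s)$ and, uniformly, $A_\tria\in\cLis(\V_\tria,\V_\tria')$, both self-adjoint. Then the preconditioner \eqref{svv} satisfies $\kappa_S(G_\tria A_\tria)\gtrsim h^{-2s}$. This remains true if its diagonal term is replaced by the one in \eqref{Gpos}.
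\end{proposition}

\begin{proof}
The extreme eigenvalues of $G_\tria A_\tria$ are comparable to the extrema of $f(G_\tria f)/\|f\|^2_{\V_\tria'}$. With $q_f:=\sum_\nu f(\phi_\nu)|\omega_\nu|^{-1}\mathbf 1_{\omega_\nu}$, the number $f(G_\tria f)$ is the sum of $\langle Bq_f,q_f\rangle$ and the diagonal term. For $f=\langle1,\cdot\rangle$ we have $q_f=1$, and either diagonal term is $O(1)$. So the smallest eigenvalue is $\lesssim1$.

Let $v:=\sum_\nu(\fint_{\omega_\nu}x_1)\phi_\nu$. For all $f$,
\[
f(v)^2=\langle q_f,x_1\rangle^2\lesssim\|q_f\|_{-s}^2\lesssim f(G_\tria f).
\]
So the largest eigenvalue is $\gtrsim\|v\|_s^2$. Consider a vertex $\nu=(\frac12,x_2,0)$, with adjacent $x_2$-intervals of lengths $h_-$ and $h_+$. Its patch has area $\frac34(h_++h_-)$, and $\int_{\omega_\nu}(x_1-\frac12)=\frac1{12}(h_+-h_-)$. In the middle zone, therefore, $v(\nu)=\frac12\pm\frac1{27}$ with alternating signs.

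By \eqref{Rweight}, $(Rv)(\nu)$ is the mean of $\frac12(v(\nu)-v(\nu'))$ over the two short edges $[\nu,\nu']$. So $|(Rv)(\nu)|=\frac1{27}$ at $\eqsim h^{-1}$ vertices, whose patches have area $\eqsim h$. Now \eqref{frac} gives $\|v\|_s\gtrsim\|h_\tria^{-s}Rv\|_0\gtrsim h^{-s}$.
\end{proof}

\subsection{Branching}
As in \cite{SvV20b}, we consider projectors $u\mapsto\sum_\nu\langle u,\psi_\nu\rangle\phi_\nu$ onto $\Ss^{0,1}_\tria$ with $\supp\psi_\nu\subseteq\omega_\nu$. We call them \emph{patch-local}.

\begin{theorem}\label{thm:nec}
Let a family of triangulations satisfy {\rm(M1)--(M3)}. There exist patch-local projectors that are uniformly bounded in both $L_2(\Gamma)$ and $H^1$ if and only if {\rm(M4)} holds, possibly with a larger $K$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:Pi}. Suppose that such projectors $\Pi^*$ exist, and that (M4) fails for every $K$. Then there are triangulations, and vertices $\nu$ with at least three fans, for which $h/H\to0$, where $h:=h_\nu$ and $H:=H_\nu$. Each fan $F$ at $\nu$ lies within distance $O(h)$ of one of its interior edges. Let $d_F\in\R^3$ be the unit direction of that edge, pointing away from $\nu$. Since there are at least three short edges at $\nu$, one of them, $b=[\nu,\nu']$, does not bound $F$.

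We claim that $d_F$ has distance $\gtrsim1$ to the directions of the other fans at $\nu$, and to the directions of all fans at $\nu'$. Near $b$, the surface $\Gamma$ is a Lipschitz graph over a plane. Orthogonal projection onto this plane changes lengths, and sines of angles within a triangle, by bounded factors. So it suffices to prove the claim in the plane, where we measure directions from that of $b$.

In passing from one fan at $\nu$ to the next, the direction turns through two base angles, and so by at least some $c\gtrsim1$. This proves the first part of the claim. Let $\alpha,\bar\alpha$ be the angles at $\nu$, and $\gamma,\bar\gamma=O(h/H)$ the apex angles, of the two triangles at $b$. Then the direction of $F$ lies in $[\alpha+c,2\pi-\bar\alpha-c]$. The edges at $\nu'$ other than $b$ have directions in $[-\bar\alpha-\bar\gamma,\alpha+\gamma]$. This proves the second part.

Fix $\eta\in(0,\frac14)$, and let $U_\rho$ be the closed ball in $\R^3$ with centre $\nu$ and radius $\rho$. Let $u_F\colon\R^3\to[0,1]$ be the product of two cut-off functions. The first is radial, vanishes on $U_{\eta H}$ and outside $U_{2H}$, and equals one on $U_H\setminus U_{2\eta H}$. The second is angular, equals one near $d_F$, and has a small fixed aperture. We can arrange that $u_F$ has Lipschitz constant $O(1/(\eta H))$, so that $\|u_F\|_1\lesssim\eta^{-1}$.

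By the claim, once $h/H$ is small enough, $u_F$ equals one on $F\setminus U_{2\eta H}$, and it vanishes on the other fans at $\nu$ and on $\omega_{\nu'}$. In particular $\langle u_F,\psi_{\nu'}\rangle=0$, and so
\[
|\langle u_F,\psi_\nu\rangle|=|(\Pi^*u_F)(\nu)-(\Pi^*u_F)(\nu')|\lesssim h(hH)^{-1/2}\|\Pi^*u_F\|_1\lesssim\eta^{-1}(h/H)^{1/2}.
\]
The $L_2$-bound for $\Pi^*$ gives $\|\psi_\nu\|_0\lesssim(hH)^{-1/2}$. On $\omega_\nu$, the function $1-\sum_Fu_F$ takes values in $[0,1]$, and it is supported in a set of area $O(\eta hH)$. Since $\Pi^*1=1$, we arrive at
\[
1=\langle1,\psi_\nu\rangle\lesssim\eta^{1/2}+\eta^{-1}(h/H)^{1/2}.
\]
Letting first $h/H\to0$ and then $\eta\to0$ gives a contradiction.
\end{proof}

For an example, cut each face of a cube along its diagonals and along many equidistant concentric squares, and bisect the trapezoids. Then (M1)--(M3) hold, but three chains of short edges meet at each corner. The meshes of Remark~\ref{rem:graded} avoid this because they are also refined towards the corners.

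\begin{remark}
If (M3) is omitted, there may be no projectors $\Pi^*$ onto $\Ss^{0,1}_\tria$, local or not, that are uniformly bounded in $L_2(\Gamma)$ and $H^1$. On $\partial[0,1]^3$, take the nodes $0,\frac12,\frac12+\epsilon,1$ in the $x_1$-direction and $0,1$ in the other directions, and bisect the rectangles. Then (M1), (M2) and (M4) hold.

Let $v_\eta$ be the piecewise linear function of $x_1$ with values $0,1,0,0$ at $0,\frac12,\frac12+\eta,1$. For $\epsilon<\eta$ we have $v_\epsilon\in\Ss^{0,1}_\tria$ and $\|v_\eta-v_\epsilon\|_0\lesssim\eta^{1/2}$. All vertex patches have area $\eqsim1$. So an $L_2$-bound for $\Pi^*$ implies that the nodal values of $\Pi^*v_\eta-v_\epsilon$ are $O(\eta^{1/2})$. For a small fixed $\eta$ it follows that $\|\Pi^*v_\eta\|_1\gtrsim\epsilon^{-1/2}$.
\end{remark}

\section{Extensions}\label{sec:ext}
\subsection{Higher order}
Fix $\ell\ge2$. Let $q_T\colon L_2(T)\to\cP_\ell(T)$ be the projector that is orthogonal with respect to the weight $t_T$. Let $d_T$ be $q_Tu$ minus its linear nodal interpolant. We set $\Pi^\ell u:=v+d$, where $v\in\Ss^{0,1}_\tria$ and $d\in\Ss^{0,\ell}_\tria$ are defined as follows. The value $v(\nu)$ is the mean of $(q_Tu)(\nu)$ over $T\in\tria_\nu$. The value of $d$ at a Lagrange node is the mean of $d_T$ over all triangles that contain this node.

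\begin{proposition}\label{prop:high}
Assume {\rm(M1)--(M4)}, and let $s\in[0,1]$. Then $\Pi^\ell$ is a projector onto $\V_\tria:=(\Ss^{0,\ell}_\tria,\|\cdot\|_s)$ with $\|\Pi^\ell u\|_s\lesssim\|u\|_s$. For $B\in\cLis(H^{-s},H^s)$, the operator $\Pi^\ell B(\Pi^\ell)'$ is in $\cLis(\V_\tria',\V_\tria)$ uniformly. The constants depend on $\ell$.
\end{proposition}

\begin{proof}
Clearly $\Pi^\ell$ is a projector, with $\|\Pi^\ell u\|_{L_\infty(T)}\lesssim|T|^{-1/2}\|u\|_{L_2(\omega_T)}$. By interpolation and Proposition~\ref{prop:fict}, it suffices to show that $|\nabla\Pi^\ell u|\lesssim\varepsilon/h_T$ on $T$, where $\varepsilon:=h_T|T|^{-1/2}|u|_{H^1(\omega_T)}$. By \eqref{poinc}, $\Pi^\ell u$ differs on $T$ from a constant by $O(\varepsilon H_T/h_T)$. This settles the case that $T$ is not thin. For thin $T$, it remains to show that $\Pi^\ell u|_T$ is a polynomial in $t_T$ up to $O(\varepsilon)$.

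Let $\pi_\ell\colon L_2(0,1)\to\cP_\ell$ be the orthogonal projector for the weight $t(1-t)$. It commutes with the reflection $t\mapsto1-t$. Let $S\subset\omega_T$ be a triangle, and $u_e$ the trace of $u$ on a leg $e$ of $S$, parametrized from the base. The $\xi$-mean of a polynomial on $S$ is a polynomial in $t$ of no higher degree. Hence $q_S(u_e\circ t_S)=(\pi_\ell u_e)\circ t_S$, and \eqref{fibre} gives
\[
q_Su=(\pi_\ell u_e)\circ t_S+O(\varepsilon)\quad\text{on }S.
\]

It follows that $q_Su$ is constant on $b_S$ up to $O(\varepsilon)$. As in Lemma~\ref{lem:means}, these constants agree up to $O(\varepsilon)$ for twins at a vertex of $T$. The argument of Lemma~\ref{lem:M} then shows that $v$ varies by $O(\varepsilon)$ on $b_T$.

It also follows that $d_T$ is, up to $O(\varepsilon)$, a polynomial in $t_T$ that vanishes at $0$ and $1$. The same holds for the triangle on the other side of $b_T$, so both functions are $O(\varepsilon)$ on $b_T$. On a leg of $T$, the reflection symmetry of $\pi_\ell$ shows that $d_T$ and $d_S$ agree up to $O(\varepsilon)$, where $S$ is the neighbour across that leg. Thus $d=d_T+O(\varepsilon)$ on $T$, which completes the proof.
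\end{proof}

The adjoint $(\Pi^\ell)'$ maps into $\Ss^{-1,\ell+1}_\tria$, and its matrix is sparse.

\subsection{Surfaces with a boundary}
Let $\Gamma_0$ be a Lipschitz polygon or an open Lipschitz polyhedral surface. Assume that no interior edge connects two boundary vertices, and that (M1)--(M4) hold, where at a boundary vertex the interior edges are counted twice in (M4). Then Theorems~\ref{thm:pos} and~\ref{thm:neg} remain valid with $H^1$ replaced by either $H^1(\Gamma_0)$ or $H^1_0(\Gamma_0)$. In the latter case, the continuous finite element functions vanish on $\partial\Gamma_0$.

To see this, glue two copies of $\Gamma_0$ along the boundary, and select the bases symmetrically. This gives a conforming triangulation of a closed piecewise flat surface that satisfies (M1)--(M4). The proofs of these theorems use only the intrinsic geometry, so they apply to it. The operators $Q_\mu$, $M$, $\Pi$, $R$ and $E$ commute with the reflection that exchanges the two copies. Restricting them to even functions gives the result for $H^1(\Gamma_0)$, and restricting them to odd functions gives it for $H^1_0(\Gamma_0)$. As before, an opposite order operator that is bounded and coercive on the corresponding space has to be available.

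\section{Conclusion}
On triangulations that satisfy (M1)--(M4), operator preconditioning does not need shape regularity. An opposite order operator on the given mesh, together with sparse matrices, gives uniform preconditioners for problems of positive and negative order and, on simply connected surfaces, for stable discretizations of the electric field integral equation. Given (M1)--(M3), the absence of branching is exactly what a patch-local projector needs in order to be bounded in $L_2$ and $H^1$. The results are restricted to piecewise flat two-dimensional surfaces and, except for problems of positive order, to lowest order trial spaces. We have not quantified the constants, and no numerical experiments are reported.

\end{document}
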